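# Good–Turing Neyman Allocation: Experimental Design for Group Effects under Sampled Deployment Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-weighted Neyman allocation samples each group in proportion to its outcome scale times the square root of its deployment share. We determine what is lost when the shares of $K$ groups must be learned from $N$ draws of the deployment population. For comparable scales, the minimax relative regret has order $K/\sqrt N$. Coming within a factor $1+\varepsilon$ of the oracle therefore takes order $K^2/\varepsilon^2$ draws, although order $K/\varepsilon$ Gaussian pilot observations suffice for the variances. We give matching finite-sample bounds for arbitrary scales, and the exact asymptotic regret for comparable scales, uniformly in $K$. We then propose **GTNA** (Good–Turing Neyman Allocation), a closed-form design that attains the exact minimax regret whenever $K$ and $N$ both grow. Finally, we consider a weaker oracle that knows the shares but must weight groups with equal counts equally. GTNA matches it on every population when $N\gg K\log K$, and no design does so with fewer draws.

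## 1 Introduction

An experiment that reports group average treatment effects (GATEs) should be most precise for the groups that matter after deployment. Dang, Pham and Nguyen (2026) formalize this by weighting each group's mean squared error by its deployment share $q_k$. Their design, TWNA, gives group $k$ a sample proportional to $\sqrt{q_k}\,(\sigma_{1k}+\sigma_{0k})$. They estimate the standard deviations from a pilot and take $q$ to be known, or known to lie in a given set. Often, however, $q$ comes from a survey or a traffic log. This raises a question: **How many draws from the deployment population does the design need, and how should it use them?**

One might expect a few draws per group to suffice, since that is enough to estimate $q$ in total variation. The square root changes this. A group with share $1/N$ is often missing from the sample, yet it deserves $1/\sqrt N$ times the allocation of a dominant group. The designer cannot tell it from an absent group and must pay for both. Across $K$ groups the cost is of order $K/\sqrt N$. We show that this cost is unavoidable and find its exact size.

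### 1.1 Toy Example

Consider 1,001 groups with equal outcome scales, normalized to one. One group makes up 99% of deployment. Of the others, 100 have share $10^{-4}$ and 900 are absent. The oracle's risk constant is
$$
\bigl(\sqrt{0.99}+100\cdot 0.01\bigr)^2\approx 3.98 .
$$
A sample of 10,000 draws typically estimates $q$ to about $0.004$ in total variation. It also misses about 37 of the rare groups, which are then hidden among 937 unseen groups. The best allocation that treats the unseen groups alike has risk constant
$$
\Bigl(\sqrt{0.99}+63\cdot0.01+\sqrt{937\cdot37\cdot10^{-4}}\Bigr)^2\approx12.2 .
$$
With ten draws per group, the experiment still needs three times the oracle's budget.

This paper makes four contributions.

1. It determines the minimax regret within a factor of 30 for every $K$, every $N$ and all outcome scales (Theorem 1).
2. It introduces GTNA and shows that $N\gg K\log K$ is necessary and sufficient for matching the best count-based design on every population (Theorem 2).
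3. It finds the exact asymptotic minimax regret and shows that GTNA attains it (Theorem 3).
4. It derives the required sample size for Zipf populations and extends the regret bound to pilot-estimated variances (Corollary 1 and Proposition 1).

## 2 Related Work

The problem connects three literatures: allocation for a target population, estimation of discrete distributions, and Rényi entropy.

*Allocation for a target population.* The oracle rule descends from Neyman (1934) and from domain allocation in surveys (Bankier 1988; Longford 2006). Cai and Rafi (2024) and Yamin (2026) study the effect of estimating the variances from a small pilot. Dang et al. (2026) and Hait (2026) handle uncertain weights through a least-favorable member of a given set. The closest statement to ours is a remark of Dang et al. For fixed $K$, a confidence region of radius $N^{-1/2}$ raises the nominal optimum by $O(N^{-1/2})$ in the interior of the simplex, and possibly by order $N^{-1/4}$ near its boundary. We work with regret at the true weights. We obtain $N^{-1}$ in the interior and $N^{-1/2}$ uniformly, with the dependence on $K$ and a lower bound for all designs.

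*Estimation of discrete distributions.* The minimax risk under Kullback–Leibler and $\chi^2$ loss has order $K/N$ for large $N$ (Braess and Sauer 2004; Kamath et al. 2015). The $\chi^2$ result answers our question for the target *average* effect with equal scales, where the oracle allocation is linear in $q$. Sharp constants are classically found through a scalar Poisson problem (Krichevskiy 1998; Paninski 2004), and we follow that approach. GTNA uses the estimator of Good (1953) and Robbins (1956). Our count-based oracle is the natural oracle of Orlitsky and Suresh (2015), from whom we also take the switch between Good–Turing and empirical frequencies. Under Kullback–Leibler loss they match that oracle uniformly in $K$. Theorem 2 shows that this is impossible for allocation.

*Rényi entropy.* With equal scales, the oracle value is the exponential of the Rényi entropy of order $1/2$, and our regret is a transform of the mismatch divergence in Sundaresan (2007). Acharya et al. (2017) show that *estimating* this entropy takes $K^{2-o(1)}$ draws and that $O(K^2/\log K)$ suffice. By Theorem 1, *attaining* the value takes order $K^2$ draws. Jiao et al. (2019) found similar gaps in classification and compression.

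*Gap and positioning.* To our knowledge, earlier work gives no minimax rate, sharp constant or instance-wise guarantee for learning a square-root allocation from sampled weights. We provide all three.

## 3 Method

There are $K\ge2$ pre-specified groups, with deployment shares $q$ in the probability simplex. Group $k$ has arm standard deviations $\sigma_{1k},\sigma_{0k}>0$. It receives a fraction $\rho_k>0$ of the budget $M$ and a treatment probability $e_k$. To leading order, the target-weighted GATE risk is $M^{-1}$ times
$$
\sum_k\frac{q_k}{\rho_k}\Bigl(\frac{\sigma_{1k}^2}{e_k}+\frac{\sigma_{0k}^2}{1-e_k}\Bigr). \tag{1}
$$
Write $s_k=\sigma_{1k}+\sigma_{0k}$ and order the groups so that $s_1\le\dots\le s_K$. The standard deviations are known until Section 3.4. The Neyman split $e_k=\sigma_{1k}/s_k$ is optimal for every $q$, and it reduces (1) to
$$
\mathcal B_q(\rho)=\sum_k \frac{q_ks_k^2}{\rho_k}.
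$$

### 3.1 Design Criterion and Minimax Regret

Put $\varphi(q)=\sum_ks_k\sqrt{q_k}$ and $p_k=s_k\sqrt{q_k}/\varphi(q)$. Then
$$
\frac{\mathcal B_q(\rho)}{\varphi(q)^2}=\sum_k\frac{p_k^2}{\rho_k}=1+\sum_k\frac{(p_k-\rho_k)^2}{\rho_k}, \tag{2}
$$
so $p$ is the oracle allocation and $\varphi(q)^2$ is its value.

The designer observes counts $X\sim\mathrm{Multinomial}(N,q)$. A *design* maps $X$, possibly with randomization, to positive fractions $\hat\rho$ that sum to one. Its risk is $R(\hat\rho,q)=\mathbb E\,\mathcal B_q(\hat\rho)$. Its *regret* is $R(\hat\rho,q)/\varphi(q)^2-1$, the proportional increase in budget needed to match the oracle. Define
$$
r_N(s)=\inf_{\hat\rho}\sup_q\Bigl\{\frac{R(\hat\rho,q)}{\varphi(q)^2}-1\Bigr\},
\qquad
\Gamma=\sum_{k=2}^K\min\Bigl\{1,\frac{s_k}{s_1\sqrt{N+1}}\Bigr\}.
$$
By continuity, requiring every $q_k>0$ would not change $r_N(s)$.

**Theorem 1 (Finite-sample minimax regret).** *For all $K\ge2$, $N\ge0$ and positive scales,*
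$$
\Gamma/30\le r_N(s)\le\Gamma .
$$
*If $s_K\le s_1\sqrt{N+1}$, the add-one design $\hat\rho_k\propto s_k\sqrt{X_k+1}$ has regret at most $\Gamma$. For any scales, its regret is at most $1/\{2(N+1)\min_kq_k\}$.*

With equal scales, $\Gamma=(K-1)/\sqrt{N+1}$. The upper bound uses a leave-one-out identity. The lower bound plants rare groups at random and balances the budget wasted on absent groups against the error on missed ones. All proofs are in Appendix A.

### 3.2 Good–Turing Neyman Allocation

The add-one design hedges on unseen groups even when the sample suggests that they are absent. GTNA lets the groups seen once determine the size of the hedge. Assume $N\ge2$ from now on, and put $d=\min\{K,N\}$ and $T=\lceil d^{1/8}\rceil$.

**Step 1: tabulate the counts.** For $t\ge0$, let $\Phi_t=\sum_ks_k\mathbf 1\{X_k=t\}$.

**Step 2: allocate.** Set $\hat\rho^{\rm GT}_k\propto s_k\,a_{X_k}$, where
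$$
a_t=\sqrt{(t+1)\,\frac{\Phi_{t+1}+s_K}{\Phi_t+s_K}}\quad(t<T),
\qquad
a_t=\sqrt{t+1}\quad(t\ge T).
$$

### 3.3 Theoretical Guarantees

**Assumption 1 (Comparable scales).** $s_K/s_1\le C_s$ for a fixed constant $C_s$.

Call a design *count-based* if $\hat\rho_j/s_j=\hat\rho_k/s_k$ whenever $X_j=X_k$. This class contains GTNA, and it contains TWNA with any deterministic estimate of $q$ that treats the labels symmetrically. Let $R^{\rm cb}(q)$ be the infimum of $R(\hat\rho,q)$ over this class. The minimizing design may depend on $q$.

**Theorem 2 (Instance-wise optimality).**

*(i) Under Assumption 1, for every $q$,*
$$
\sqrt{R(\hat\rho^{\rm GT},q)}\le\sqrt{R^{\rm cb}(q)}
+C\,\varphi(q)\Bigl(\sqrt{\frac{K\log d}{N}}+d^{-1/16}\min\Bigl\{1,\frac K{\sqrt N}\Bigr\}\Bigr),
$$
*where $C$ depends only on $C_s$.*

*(ii) There are absolute constants $c>0$ and $d_0$ such that, for equal scales and $d\ge d_0$, every design satisfies*
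$$
\sup_q\frac{R(\hat\rho,q)}{R^{\rm cb}(q)}\ge1+c\min\Bigl\{1,\sqrt{\frac{K\log K}{N}}\Bigr\}.
$$

Since $R^{\rm cb}(q)\ge\varphi(q)^2$, GTNA is uniformly within a factor $1+o(1)$ of the count-based oracle when $K\log K=o(N)$. Part (ii) shows that this condition is necessary, including the logarithm.

The exact minimax regret is expressed through Poisson mixtures. Let $\pi_t(\lambda)=\mathrm e^{-\lambda}\lambda^t/t!$. For a compactly supported probability measure $G$ on $[0,\infty)$, put $f_t=\int\pi_t\,dG$ and
$$
A(G)=\sum_{t\ge0}\sqrt{(t+1)f_tf_{t+1}},\qquad B(G)=\int\sqrt\lambda\,dG,
$$
$$
\Psi(\gamma)=\sup_G\Bigl(\frac{1+\gamma A(G)}{1+\gamma B(G)}\Bigr)^2-1 .
$$

**Theorem 3 (Exact minimax regret).** *Under Assumption 1, as $N\to\infty$,*
$$
r_N(s)=(1+o(1))\,\Psi(\Gamma),
$$
*uniformly over $K\ge2$ and the scales. If also $K\to\infty$, at any rate, the worst-case regret of GTNA is $(1+o(1))\Psi(\Gamma)$. Moreover,*
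$$
\Psi(\gamma)\sim c_\star\gamma\quad(\gamma\to0),
\qquad
\Psi(\gamma)\sim\frac{\gamma}{4\sqrt{2\mathrm e}}\quad(\gamma\to\infty),
$$
*where $c_\star=2\sup_G\{A(G)-B(G)\}\in(0.37,1]$.*

For equal scales and $K\gg\sqrt N$, the minimax regret is thus asymptotic to $K/(4\sqrt{2\mathrm eN})$. A least-favorable population then has one dominant group and about $\sqrt{2N}$ groups of share $1/(2N)$.

Absent groups are not essential to the difficulty. Power-law populations can require nearly as many draws.

**Corollary 1 (Zipf populations).** *Let the scales be equal, $q_k\propto k^{-\beta}$ and $N=\lceil K^\alpha\rceil$, with $\alpha,\beta>1$ fixed and $K\to\infty$. Put $\alpha^\star=\min\{\beta,\beta/(\beta-1)\}$. If $\alpha>\alpha^\star$, the regret of GTNA tends to zero. If $\alpha<\alpha^\star$, the regret of every count-based design tends to infinity.*

The exponent $\alpha^\star$ reaches the worst-case value 2 at $\beta=2$.

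### 3.4 Robustness to Pilot Error

**Proposition 1 (Estimated variances).** *Suppose an independent pilot has $\nu+1\ge3$ i.i.d. Gaussian outcomes in each group–arm cell, independently across cells, with sample standard deviations $\hat\sigma_{ak}$. Give cell $(a,k)$ a budget share proportional to $\hat\sigma_{ak}\sqrt{X_k+1}$. Then the expectation of (1) is at most*
$$
\frac{\nu}{\nu-1}\Bigl(1+\sum_{k\ge2}\frac{s_k}{s_1\sqrt{N+1}}\Bigr)\varphi(q)^2 .
$$

The pilot carries no information about $q$, so the lower bounds above still apply. Under Assumption 1, a small regret $\varepsilon$ therefore takes $O(K/\varepsilon)$ pilot units and $\Theta(K^2/\varepsilon^2)$ deployment draws.

## 4 Numerical Illustration

### 4.1 Two Deployment Samples

We evaluate $\mathcal B_q(\hat\rho)$ directly on two samples with $K=1{,}001$, $N=10{,}000$ and $s_k=1$. No simulation is involved. The first is a typical sample from the toy example, in which 37, 37, 18, 6 and 2 of the rare groups are seen 0, 1, 2, 3 and 4 times. In the second, the whole population lies in one group.

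| Design | Toy example | Single group |
|---|---:|---:|
| Equalizer, $\rho_k\propto s_k^2$ | 1,001 | 1,001 |
| TWNA with empirical weights, no floor | $\infty$ | 1.00 |
| Add-one | 20.1 | 11.0 |
| GTNA | 12.3 | 1.32 |
| Count-based oracle | 12.2 | 1.00 |
| Oracle | 3.98 | 1.00 |

GTNA spends about half its budget on unseen groups in the first sample and about a quarter in the second. The add-one design spends more than 80% in both.

### 4.2 Practical Magnitude

The measure $G=\frac34\delta_0+\frac14\delta_1$ gives $\Psi(1)>0.32$. With many equal-scale groups, even $N=K^2$ draws leave every design needing 32% more budget than the oracle on some population. By contrast, if every group has an expected count of at least five, Theorem 1 bounds the add-one design's extra budget by 10%.

## 5 Discussion

The deployment sample needed depends on the goal. With equal scales, $N\gg K$ suffices to match the oracle for the target average effect. For group effects, matching the count-based oracle takes $N\gg K\log K$, and matching the full oracle takes $N\gg K^2$. Between the last two thresholds, GTNA is asymptotically as good as any count-based design. Further gains must then come from information that distinguishes groups with equal counts.

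Three conditions limit the results. The criterion is the leading variance term, so the budget must give every group enough units. The deployment draws are independent. The sharp results assume known, comparable scales, while Theorem 1 allows arbitrary scales and Proposition 1 allows estimated ones.

We have no closed form for $c_\star$, and we have not optimized the exponent $1/16$ in Theorem 2.

## 6 Conclusion

Learning the deployment weights is, in the worst case, the more demanding statistical task in target-weighted Neyman allocation. The minimax regret has order $\Gamma$ in every finite sample and is asymptotically $\Psi(\Gamma)$ for comparable scales. With many groups, a Good–Turing correction to the counts attains this value.

## Appendix A: Proofs

### A.1 Notation and Basic Identities

Rescale so that $s_1=1$. Write
$$
n=N+1,\qquad \lambda_k=nq_k,\qquad S=\sum_ks_k,\qquad b=s_K,\qquad w=\sum_ks_k\sqrt{\lambda_k}.
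$$
Then $w=\sqrt n\,\varphi(q)\ge\sqrt n$. Implied constants depend only on $C_s$, and on $\alpha,\beta$ in Corollary 1.

Let $Y$ be the counts after one further draw, and let $\mathbf 1_k$ be the $k$th unit vector. Comparing multinomial probabilities gives the standard leave-one-out identity
$$
\lambda_k\,\mathbb Ef(X)=\mathbb E\,[Y_kf(Y-\mathbf 1_k)]. \tag{3}
$$

Put $\ell(a,\lambda)=(a-\sqrt\lambda)^2/a=a+\lambda/a-2\sqrt\lambda$. For $t\ge1$,
$$
\mathbb E\bigl[\ell(\sqrt{X_k+1},\lambda_k);\,X_k\ge t\bigr]\le\frac{2\min\{1,\lambda_k\}}{\sqrt t}. \tag{4}
$$
Indeed, the denominator of $\ell$ exceeds $\sqrt t$. If $\lambda_k\ge1$, the numerator is at most $(X_k+1-\lambda_k)^2/\lambda_k$, which has mean at most 2. If $\lambda_k<1$, it is at most $2X_k$ on $\{X_k\ge1\}$. The same argument applies to a Poisson count with mean $\lambda_k$.

**Lemma 1.** *For multinomial counts and any functions $g_k$,*
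$$
\operatorname{Var}\sum_kg_k(X_k)\le2\sum_k\operatorname{Var}g_k(X_k).
$$

*Proof.* We may assume $0<q_k<1$ for all $k$. The maximal correlation between the two coordinates of a sequence of i.i.d. pairs equals that of one pair (Witsenhausen 1975). For binary variables it is the absolute correlation. Apply this to the membership indicators of groups $j\ne k$. With $v_k^2=\operatorname{Var}g_k(X_k)$,
$$
\operatorname{Cov}\{g_j(X_j),g_k(X_k)\}\le v_jv_k\sqrt{\frac{q_jq_k}{(1-q_j)(1-q_k)}}\le\frac{q_kv_j^2}{2(1-q_j)}+\frac{q_jv_k^2}{2(1-q_k)} .
$$
The right side sums over ordered pairs to $\sum_kv_k^2$. ∎

### A.2 Theorem 1 (Finite-Sample Minimax Regret)

*The add-one design.* For $j\ne k$, identity (3), Jensen's inequality and $\mathbb EY_jY_k\le\lambda_j\lambda_k$ give
$$
\lambda_k\,\mathbb E\sqrt{\frac{X_j+1}{X_k+1}}=\mathbb E\sqrt{Y_k(Y_j+1)}\le\sqrt{\lambda_k(\lambda_j+1)} .
$$
Let $\tilde\rho$ be the add-one allocation within a set $\mathcal L$ of groups containing group 1, and put $\varphi_{\mathcal L}=\sum_{k\in\mathcal L}s_k\sqrt{q_k}$. Then
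$$
\begin{aligned}
\mathbb E\sum_{k\in\mathcal L}\frac{q_ks_k^2}{\tilde\rho_k}
&\le\frac1n\sum_{k\in\mathcal L}s_k\sqrt{\lambda_k}\Bigl(s_k\sqrt{\lambda_k}+\sum_{j\in\mathcal L\setminus\{k\}}s_j\sqrt{\lambda_j+1}\Bigr)\\
&\le\varphi_{\mathcal L}(\varphi_{\mathcal L}+\Gamma_{\mathcal L})\le\varphi_{\mathcal L}\,\varphi(q)\,(1+\Gamma_{\mathcal L}),
\end{aligned}\tag{5}
$$
where $\Gamma_{\mathcal L}=\sum_{j\in\mathcal L\setminus\{1\}}s_j/\sqrt n$. The second line uses $\sqrt{\lambda+1}\le\sqrt\lambda+1$ and $\varphi(q)\ge1$. Take $\mathcal L$ to be all groups. Then (5) proves the first claim about the add-one design. The second follows from the first line of (5) and $\sqrt{\lambda+1}\le\sqrt\lambda\,\{1+1/(2\lambda)\}$.

*Arbitrary scales.* Take $\mathcal L=\{k:s_k\le\sqrt n\}$. Give each group outside $\mathcal L$ the share $1/(1+\Gamma)$. Divide the remaining share $(1+\Gamma_{\mathcal L})/(1+\Gamma)$ according to $\tilde\rho$. By (5), the risk is at most
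$$
(1+\Gamma)\Bigl(\varphi_{\mathcal L}\,\varphi(q)+\sum_{k\notin\mathcal L}q_ks_k^2\Bigr)\le(1+\Gamma)\varphi(q)^2 .
$$

*A prior for the lower bound.* Fix a design with worst-case regret $r<\infty$. Put $\eta=1/\{12(1+r)\}$ and $g_k=\min\{1,s_k/\sqrt n\}$. Let $\xi_2,\dots,\xi_K$ be independent Bernoulli($\eta$) variables, and set
$$
q\propto\bigl(1,\ \xi_2g_2^2/s_2^2,\ \dots,\ \xi_Kg_K^2/s_K^2\bigr).
$$
All sums below run over indices at least 2. When $\xi_k=1$, the oracle share of group $k$ is $\bar p_k=g_k/(1+g_k+\sum_{j\ne k}\xi_jg_j)$. Write $\mathbb E_k$ for expectation given $\xi_k=0$, and define
$$
P=\sum_k\mathbb E_k\bar p_k,\qquad z=\sum_k\mathbb E_k\hat\rho_k .
$$
Jensen's inequality gives $P\ge\Gamma/(2+\eta\Gamma)$.

*Waste on absent groups.* If absent groups receive total share $Z$, the ratio in (2) is at least $1/(1-Z)$. Jensen's inequality then gives $(1-\eta)z=\mathbb EZ\le r/(1+r)$. Hence $z\le\frac{12}{11}\,r/(1+r)$.

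*Error on missed groups.* Fix all $\xi_j$ with $j\ne k$. If $\xi_k=1$, then $q_k\le1/n$, so $X_k=0$ with probability at least $1/\mathrm e$. Conditional on that event, $X$ has the same law as under $\xi_k=0$. By (2) and Cauchy–Schwarz,
$$
r\ge\frac\eta{\mathrm e}\sum_k\mathbb E_k\frac{(\bar p_k-\hat\rho_k)^2}{\hat\rho_k}\ge\frac\eta{\mathrm e}\,\frac{(P-z)^2}{z}.
$$

*Combining the bounds.* We obtain
$$
P\le z+\sqrt{\frac{\mathrm ezr}{\eta}}\le\frac{12}{11}\,\frac r{1+r}+12\sqrt{\frac{\mathrm e}{11}}\;r .
$$
Thus $P\le7.06\,r$ and $\eta P\le\frac1{44}+\sqrt{\mathrm e/11}\le0.52$. Therefore $\Gamma\le2P+\eta P\,\Gamma\le14.12\,r+0.52\,\Gamma$, which gives $\Gamma\le30r$. ∎

### A.3 Theorem 2 (Instance-Wise Optimality)

We show that GTNA and the count-based oracle are both close to one deterministic quantity. Let $\Lambda_t=\sum_ks_k\lambda_k\mathbf 1\{X_k=t\}$, and write $\bar\Phi_t$ and $\bar\Lambda_t$ for the means of $\Phi_t(X)$ and $\Lambda_t$. Put $u=\min\{S,w\}$ and
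$$
H=\sum_{t<T}\sqrt{\bar\Phi_t\bar\Lambda_t}+\sum_ks_k\sqrt{\lambda_k}\,\mathbb P(X_k\ge T),
\qquad
\mathcal E=\sqrt{K\log d}+\frac u{\sqrt T}.
$$

**Lemma 2.** *Under Assumption 1,*
$$
H-O(\mathcal E)\le\sqrt{nR^{\rm cb}(q)}\le\sqrt{nR(\hat\rho^{\rm GT},q)}\le H+O(\mathcal E).
$$

Part (i) follows at once, because
$$
\mathcal E/w\lesssim\sqrt{K\log d/N}+d^{-1/16}\min\{1,K/\sqrt N\}. \tag{6}
$$

*Proof of Lemma 2.* The middle inequality holds because GTNA is count-based.

*Error terms.* Let $\phi_t=\mathbb E\,\Phi_t(Y)$. One draw changes $\Phi_t$ by at most $b$, so $|\phi_t-\bar\Phi_t|\le b$. By (3), $\bar\Lambda_t=(t+1)\phi_{t+1}$. Define
$$
\delta_t=\sqrt{(t+1)(\phi_t+\phi_{t+1}+1)\log d}.
$$
We have $\sum_{t\ge1}\phi_t\le\sum_ks_k\min\{1,\lambda_k\}\le u$ and $T^3\log d\lesssim\sqrt d\le u$. Cauchy–Schwarz then gives
$$
\sum_{t<T}\delta_t\lesssim\sqrt{\log d}\,\bigl(\sqrt K+T\sqrt u+T^{3/2}\bigr)\lesssim\mathcal E. \tag{7}
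$$

*Leave-one-out bound for GTNA.* Let $Z(X)=\sum_js_ja_{X_j}(X)$ be the normalizing constant. By (3),
$$
nR(\hat\rho^{\rm GT},q)=\mathbb E\sum_{k:Y_k\ge1}\frac{s_kY_k}{a_{Y_k-1}(Y-\mathbf 1_k)}\;Z(Y-\mathbf 1_k).
$$
In this step and the next, $\Phi_t$ is computed from $Y$. Put
$$
U=\sum_{t<T}\sqrt{(t+1)(\Phi_t+2b)(\Phi_{t+1}+2b)} .
$$
If $Y_k=t+1\le T$, then $a_t(Y-\mathbf 1_k)^2\ge(t+1)\Phi_{t+1}/(\Phi_t+2b)$. Hence
$$
\sum_{k:Y_k\ge1}\frac{s_kY_k}{a_{Y_k-1}(Y-\mathbf 1_k)}\le U+\sum_{k:Y_k>T}s_k\sqrt{Y_k}.
$$
Removing one draw changes each $\Phi_t$ by at most $b$, so for every $k$,
$$
Z(Y-\mathbf 1_k)\le U+\sum_{j:Y_j\ge T}s_j\sqrt{Y_j+1}.
$$
By the arithmetic–geometric mean inequality, $nR(\hat\rho^{\rm GT},q)\le\mathbb E(U+V)^2$, where
$$
V=\sum_ks_kh(Y_k),\qquad h(y)=\tfrac12\sqrt{y+1}\,\mathbf 1\{y\ge T\}+\tfrac12\sqrt y\,\mathbf 1\{y>T\}.
$$
It suffices to bound $\|U\|_2+\|V\|_2$.

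*Small counts.* Lemma 1 gives $\operatorname{Var}\Phi_t\le2b\phi_t$, so $\operatorname{Cov}(\Phi_t,\Phi_{t+1})\le b(\phi_t+\phi_{t+1})$. By Minkowski's inequality and (7),
$$
\|U\|_2\le\sum_{t<T}\sqrt{(t+1)(\phi_t+3b)(\phi_{t+1}+3b)}\le\sum_{t<T}\sqrt{\bar\Phi_t\bar\Lambda_t}+O(\mathcal E).
$$

*Large counts.* The Efron–Stein inequality, applied by setting each Bernoulli summand of $Y_k$ to zero, gives
$$
\operatorname{Var}h(Y_k)\le\mathbb E\bigl[Y_k\{h(Y_k)-h(Y_k-1)\}^2\bigr].
$$
For $y\le T+1$ the integrand is at most $y\,h(y)^2\le(T+2)^{3/2}h(y)$. For larger $y$ it is at most $1\le h(y)$. Lemma 1 therefore gives $\operatorname{Var}V\le2b(T+2)^{3/2}\,\mathbb EV$, and so $\|V\|_2\le\mathbb EV+b(T+2)^{3/2}$.

The function $\sqrt{y+1}\,\mathbf 1\{y\ge T\}$ has increments at most $\sqrt{T+1}$. Use this on the first half of $h$ and (3) on the second:
$$
2\,\mathbb Eh(Y_k)\le\mathbb E\Bigl[\sqrt{X_k+1}+\frac{\lambda_k}{\sqrt{X_k+1}};\,X_k\ge T\Bigr]+q_k\sqrt{T+1}.
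$$
By (4), $\|V\|_2\le\sum_ks_k\sqrt{\lambda_k}\,\mathbb P(X_k\ge T)+O(\mathcal E)$. This proves the upper bound.

*Truncation.* Let $L_t=2(t+1)+8\log d$. A superscript $\circ$ restricts a sum to groups with $\lambda_k\le L_t$. At most $\min\{K,n/2\}\le d$ groups are excluded. For each of them, the Chernoff bound gives
$$
\mathbb P(X_k=t)\le\mathbb P(Y_k\le t+1)\le \mathrm e^{-\lambda_k/8}\le1/d .
$$
Thus $\bar\Phi_t\le\bar\Phi_t^\circ+b$, and (3) gives $\bar\Lambda_t\le\bar\Lambda_t^\circ+b(t+1)$. Consequently
$$
\sqrt{\bar\Phi_t\bar\Lambda_t}\le\sqrt{\bar\Phi_t^\circ\bar\Lambda_t^\circ}+O(\delta_t). \tag{8}
$$

*Count-based designs.* From here $\Phi_t$ is again computed from $X$. A count-based design has $\hat\rho_k=s_kc_{X_k}$ with $\sum_t\Phi_tc_t=1$. Two applications of Cauchy–Schwarz give
$$
\sqrt{n\mathcal B_q(\hat\rho)}\ge\sum_t\sqrt{\Phi_t\Lambda_t}\ge\sum_{t<T}\sqrt{\Phi_t^\circ\Lambda_t^\circ}+\sum_{k:X_k\ge T}s_k\sqrt{\lambda_k}. \tag{9}
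$$
For nonnegative variables $F,J$ with means $\bar F,\bar J$, write
$$
\sqrt{FJ}-\sqrt{\bar F\bar J}=\sqrt F\,(\sqrt J-\sqrt{\bar J})+\sqrt{\bar J}\,(\sqrt F-\sqrt{\bar F}).
$$
Here $\mathbb E(\sqrt F-\sqrt{\bar F})^2\le\operatorname{Var}F/\bar F$, and likewise for $J$. By Lemma 1, these ratios are at most $2b$ for $F=\Phi_t^\circ$ and $2bL_t$ for $J=\Lambda_t^\circ$. Hence
$$
\mathbb E\sqrt{\Phi_t^\circ\Lambda_t^\circ}\ge\sqrt{\bar\Phi_t^\circ\bar\Lambda_t^\circ}-\sqrt{2bL_t\bar\Phi_t}-\sqrt{2b\bar\Lambda_t}\ge\sqrt{\bar\Phi_t\bar\Lambda_t}-O(\delta_t),
$$
using (8). Take expectations in (9) and apply (7) and Jensen's inequality. ∎

*Proof of part (ii).* We construct two populations that produce similar samples but need different hedges. Throughout, $d$ is large.

*Two priors.* Put
$$
\lambda=\min\{\tfrac14\log d,\ N/K\},\qquad x=\lambda/N,\qquad j=\lceil \mathrm e^\lambda/2\rceil .
$$
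Then $j\le \mathrm e^\lambda\le d^{1/4}$, $Kx\le1$, $j\sqrt x\le1$ and $jx\le N^{-1/2}$. For $i\in\{j-1,j\}$, prior $i$ gives share $x$ to each member of a uniformly random $i$-subset of $\{2,\dots,K\}$, and the rest to group 1. Let $\mathbb P_i$ be the resulting law of $X$.

Let $W$ be the number of groups in the subset that are unseen, which is a function of $X$ and $i$. Among groups $2,\dots,K$, the posterior mean $\bar q$ gives $x$ to each seen group and spreads $Wx$ evenly over the unseen ones. Hence $1\le\varphi(\bar q)\le2+\sqrt W$. The Bayes allocation is the oracle allocation at $\bar q$. Since $\mathbb EW\le j\mathrm e^{-\lambda}\le1$, the Bayes risk $V_i$ is at most 9.

*The count-based oracle.* Use the Bayes allocation when $X_1>N/2$ and the uniform allocation otherwise. This is a limit of count-based designs. The prior average of $R^{\rm cb}$ is therefore at most
$$
V_i+K2^N(jx)^{N/2}=V_i+Kx\cdot j\,2^N(jx)^{N/2-1}=V_i+o(\sqrt{Kx}).
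$$

*An ambiguous event.* Let $D$ be the event that exactly $j-1$ of the groups $2,\dots,K$ are seen. A union bound gives $\mathbb P_{j-1}(D)\ge1-(j-1)\mathrm e^{-\lambda}\ge\frac12$. On $D$, counting the compatible subsets gives
$$
\frac{\mathbb P_j(X)}{\mathbb P_{j-1}(X)}=j\Bigl(\frac{1-jx}{1-(j-1)x}\Bigr)^{X_1}\ge j\exp\Bigl(-\frac\lambda{1-jx}\Bigr)\ge\frac14 .
$$
On $D$, the Bayes allocation gives the unseen groups among $2,\dots,K$ total share 0 under prior $j-1$. Under prior $j$ it gives them $v=\sqrt{(K-j)x}/\varphi(\bar q)\ge\sqrt{Kx}/4$.

Suppose a design gives these groups total share $z$. By (2) and Cauchy–Schwarz, its posterior excess risks under the two priors are at least $z$ and $(v-z)^2/z$. These sum to at least $2(\sqrt2-1)v\ge0.8v$. The two excess Bayes risks therefore sum to at least $\sqrt{Kx}/40$.

For one of the priors, the design's average risk is thus at least $V_i+\sqrt{Kx}/80$. Some $q$ in its support has $R(\hat\rho,q)/R^{\rm cb}(q)\ge1+c\sqrt{Kx}$. Finally, $Kx\asymp\min\{1,K\log K/N\}$. ∎

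### A.4 Theorem 3 (Exact Minimax Regret)

Write $A,B$ for $A(G),B(G)$, and put
$$
\kappa_G(\gamma)=\frac{\gamma(A-B)}{1+\gamma B},\qquad \kappa=\sup_G\kappa_G .
$$
Then $\Psi=2\kappa+\kappa^2$. Let $\theta\sim G$ and, given $\theta$, let $\tilde X$ be Poisson with mean $\theta$. Robbins's formula $\mathbb E[\theta\mid\tilde X=t]=(t+1)f_{t+1}/f_t$ shows that $A=\mathbb E\sqrt{\mathbb E[\theta\mid\tilde X]}$. Also,
$$
A-B=\sum_{t\ge0}\Bigl(\sqrt{(t+1)f_tf_{t+1}}-\int\sqrt\lambda\,\pi_t\,dG\Bigr), \tag{10}
$$
and every term is nonnegative by Cauchy–Schwarz. For $c\ge1$ we have $\kappa_G(\gamma)\le\kappa_G(c\gamma)\le c\,\kappa_G(\gamma)$, and the same holds for $\kappa$.

*The curve near zero.* Sum the inequality $\sqrt{(t+1)f_tf_{t+1}}\le\frac12\sqrt{t+1}\,(f_t+f_{t+1})$ over $t\ge0$ and use $\mathbb E\sqrt{\tilde X}\le B$. This gives $A-B\le\frac12$. For $G=\frac34\delta_0+\frac14\delta_1$, the first term of (10) exceeds $0.1863$. Hence $c_\star\in(0.37,1]$. Since $\kappa_G(\gamma)/\gamma$ increases to $A-B$ as $\gamma\downarrow0$, we have $\kappa(\gamma)/\gamma\to c_\star/2$.

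*The curve near infinity.* Summing the same inequality over $t\ge1$ gives $A\le\sqrt{f_1}+\frac54B$. Since $\sqrt\lambda\,\mathrm e^{-\lambda}\le(2\mathrm e)^{-1/2}$, we have $f_1\le B/\sqrt{2\mathrm e}$. Therefore
$$
\kappa(\gamma)\le\tfrac12(2\mathrm e)^{-1/4}\sqrt\gamma+\tfrac14 .
$$
Conversely, let $G$ put mass $\sqrt2/\gamma$ at $\frac12$ and the rest at 0. Then $\gamma B=1$, $f_1=1/(\gamma\sqrt{2\mathrm e})$ and $f_0\to1$. The bound $A\ge\sqrt{f_0f_1}$ matches the leading term above.

This proves both limits of $\Psi$. It also shows that $\kappa(\gamma)\asymp\min\{\gamma,\sqrt\gamma\}$ and $\Psi(\gamma)\asymp\gamma$.

We need one further consequence. For each $\varepsilon>0$ there is an $L$ such that, for every $\gamma$, some $G$ on $[0,L]$ has $\kappa_G(\gamma)\ge(1-\varepsilon)\kappa(\gamma)$. One fixed $G$ works near zero, the two-point measures work near infinity, and a finite geometric grid covers the remaining values of $\gamma$.

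From now on $N$ is large, so $\Gamma=(S-1)/\sqrt n\asymp K/\sqrt N$.

*Lower bound.* Fix a design with worst-case regret $r$, and choose $G$ on $[0,L]$ as above for $\gamma=\Gamma$. Put $\theta_1=n'=n+n^{2/3}$ and draw $\theta_2,\dots,\theta_K$ independently from $G$. Observe independent Poisson counts with means $\theta_k$.

If the counts total at least $N$, apply the design to a random subsample of $N$ draws. This subsample is multinomial with $q\propto\theta$. Otherwise allocate uniformly, which costs at most $K$ times the oracle. The second case has probability at most $\exp(-n^{1/3}/4)$. For every $\theta$, the resulting rule has regret at most
$$
r'=r+K\exp(-n^{1/3}/4)=r+o(\Gamma).
$$
Put $S'=S-1$. Conditioning on the counts, then applying Cauchy–Schwarz and Jensen's inequality,
$$
(1+r')\,\mathbb E\Bigl(\sum_ks_k\sqrt{\theta_k}\Bigr)^2\ge\mathbb E\sum_k\frac{\theta_ks_k^2}{\hat\rho_k}\ge\bigl(\sqrt{n'}+S'A\bigr)^2 .
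$$
Since $\operatorname{Var}\sqrt{\theta_k}\le\sqrt L\,B$, the expectation on the left is at most
$$
\bigl(\sqrt{n'}+S'B\bigr)^2+b\sqrt L\,S'B=\bigl(\sqrt{n'}+S'B\bigr)^2\bigl\{1+O_L\bigl(N^{-1/2}\min\{1,\Gamma\}\bigr)\bigr\}.
$$
Hence $1+r\ge\{1+\kappa_G(S'/\sqrt{n'})\}^2-o(\Gamma)$. Now $S'/\sqrt{n'}\sim\Gamma$ and $\varepsilon$ is arbitrary, so $r\ge(1-o(1))\Psi(\Gamma)$.

For the upper bound, we may pass to a subsequence along which $K$ tends to infinity or is constant.

*Upper bound when $K\to\infty$.* Fix $q$ and put $L=N^{1/4}$, which exceeds every $L_t$ with $t<T$. Let $G$ give mass $s_k/S$ to the point $\lambda_k\mathbf 1\{\lambda_k\le L\}$ for each $k$. For $\lambda_k\le L$ and $t<T$, the binomial formula gives
$$
\mathbb P(X_k=t)=\{1+O(N^{-1/2})\}\,\pi_t(\lambda_k).
$$
By (7), (8) and the nonnegativity of the terms in (10),
$$
\begin{aligned}
H-w&=\sum_{t<T}\Bigl(\sqrt{\bar\Phi_t\bar\Lambda_t}-\sum_ks_k\sqrt{\lambda_k}\,\mathbb P(X_k=t)\Bigr)\\
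&\le(1+o(1))\,S(A-B)+O(N^{-1/2}SB)+O(\mathcal E).
\end{aligned}
$$
The middle term is $O(\mathcal E)$, because $SB\le\min\{w,S\sqrt L\}\le u\sqrt L$.

Next let $y=\sum_{k:\lambda_k\le L}\lambda_k$, so that $y\le\sqrt L\,SB$. The other groups contribute at least $\sqrt{n-y}\ge\sqrt n-y/\sqrt n$ to $w$. Therefore
$$
w\ge\bigl(1-\sqrt{L/n}\bigr)\bigl(\sqrt n+SB\bigr).
$$
Lemma 2 now gives, uniformly in $q$,
$$
\frac{\sqrt{R(\hat\rho^{\rm GT},q)}}{\varphi(q)}\le1+(1+o(1))\,\kappa(S/\sqrt n)+O(\mathcal E/w).
$$
Since $K\to\infty$, we have $S/\sqrt n\sim\Gamma$. Since $\log d=o(K)$ and $\log d=o(\sqrt N)$, (6) gives $\mathcal E/w=o(\min\{\Gamma,\sqrt\Gamma\})=o(\kappa(\Gamma))$. Squaring shows that the regret of GTNA is at most $(1+o(1))\Psi(\Gamma)$.

*Upper bound for fixed $K$: a scalar rule.* Here $\Psi(\Gamma)\sim c_\star\Gamma$. Fix $\varepsilon\in(0,1)$ and an integer $t_0\ge4/\varepsilon^2$. Choose $L\ge2t_0$ so that $(\sqrt\lambda+\lambda/\varepsilon)\mathrm e^{-\lambda/8}\le\varepsilon$ for all $\lambda\ge L$. Consider rules with $a(t)\in[\varepsilon,\sqrt L]$ for $t<t_0$ and $a(t)=\sqrt{t+1}$ otherwise, applied to one Poisson count under the loss $\ell$.

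By (4), counts of at least $t_0$ contribute at most $\varepsilon$ to the risk. For a prior on $[0,L]$, the unrestricted Bayes rule $\sqrt{\mathbb E[\theta\mid\tilde X]}$ has risk $2(A-B)\le c_\star$. Raising its values to at least $\varepsilon$ costs at most $\varepsilon$. So every such prior admits a rule in our class with average risk at most $c_\star+2\varepsilon$.

The average risk is continuous, convex in the rule and linear in the prior, and both range over compact convex sets. By the minimax theorem (Sion 1958), one rule has risk at most $c_\star+2\varepsilon$ on all of $[0,L]$. For $\lambda>L$ its risk is at most $2\varepsilon$, by the Chernoff bound and the choice of $L$.

*Upper bound for fixed $K$: the design.* Use $\hat\rho_k\propto s_ka(X_k)$, and put $\ell_k=\ell(a(X_k),\lambda_k)$ and $Q=\sum_ks_k\ell_k$. Then
$$
n\mathcal B_q(\hat\rho)=\Bigl(\sum_ks_ka(X_k)\Bigr)\Bigl(\sum_k\frac{s_k\lambda_k}{a(X_k)}\Bigr)\le\Bigl(w+\frac Q2\Bigr)^2 .
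$$
We claim that $\mathbb E\ell_k^2\le C_\varepsilon/(1+\lambda_k)$. For bounded $\lambda_k$, this follows from $\ell_k\le C_\varepsilon\sqrt{X_k+1}$. For large $\lambda_k$, on $\{X_k\ge\lambda_k/4\}$ we have $\ell_k\le2(X_k+1-\lambda_k)^2/\lambda_k^{3/2}$, and $\mathbb E(X_k+1-\lambda_k)^4=O(\lambda_k^2)$. The complement has probability exponentially small in $\lambda_k$, and there $\ell_k\le C_\varepsilon\lambda_k$.

The regret is thus at most $\mathbb EQ/\sqrt n+O_{\varepsilon,K}(1/n)$. Given any sequence of weight vectors, pass to a subsequence along which each $\lambda_k$ converges in $[0,\infty]$. If the limit is finite, Poisson convergence and uniform integrability give $\limsup\mathbb E\ell_k\le c_\star+2\varepsilon$. If it is infinite, $\mathbb E\ell_k\to0$. At least one limit is infinite, so
$$
\mathbb EQ\le(c_\star+2\varepsilon)(S-1)+o(1).
$$
The regret is at most $(c_\star+2\varepsilon+o(1))\Gamma$, and $\varepsilon$ is arbitrary. ∎

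### A.5 Corollary 1 (Zipf Populations)

Since $\alpha>1$, (6) gives $\mathcal E=o(w)$. Put $k_0=N^{1/\beta}$. We have $w^2\asymp NK^{2-\beta}$ for $\beta<2$, $w^2\asymp N\log^2K$ for $\beta=2$, and $w^2\asymp N$ for $\beta>2$.

*Below the threshold.* If $\alpha<\alpha^\star$, then $k_0=o(K)$, so $\bar\Phi_0\gtrsim K$. Groups with $k_0\le k\le2k_0$ have $\lambda_k\asymp1$, so $\bar\Lambda_0\gtrsim k_0$. Hence $H^2\gtrsim Kk_0$. Up to logarithms, $Kk_0/w^2$ has order $K^{(\beta-1)(1-\alpha/\beta)}$ for $\beta\le2$ and $K^{1-\alpha(\beta-1)/\beta}$ for $\beta>2$. It diverges in both cases, and Lemma 2 gives the claim.

*Above the threshold.* If $\beta\le2$, then $\alpha>\beta$ and $N\min_kq_k\to\infty$. The add-one design is count-based and has vanishing regret by Theorem 1. So does GTNA, by Theorem 2(i).

If $\beta>2$, then $\bar\Lambda_0=\phi_1\le\sum_k\min\{1,\lambda_k\}\lesssim k_0$. For $t\ge1$, use $2\sqrt{\bar\Phi_t\bar\Lambda_t}\le\sqrt{t+1}\,\bar\Phi_t+\bar\Lambda_t/\sqrt{t+1}$ and then (4). This gives
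$$
H-w\le\sqrt{K\bar\Lambda_0}+\sum_k\min\{1,\lambda_k\}\lesssim\sqrt{Kk_0}+k_0=o(\sqrt N).
$$
Lemma 2 completes the proof. ∎

### A.6 Proposition 1 (Estimated Variances)

Under the stated allocation, (1) equals
$$
\sum_{a,k}\sum_{a',j}q_k\sigma_{ak}^2\,\frac{\hat\sigma_{a'j}}{\hat\sigma_{ak}}\sqrt{\frac{X_j+1}{X_k+1}} .
$$
A chi variable with $\nu$ degrees of freedom satisfies $\mathbb E\chi_\nu\,\mathbb E\chi_\nu^{-1}=(\mathbb E\chi_\nu)^2/(\nu-1)\le\nu/(\nu-1)$. Thus every pair of cells, equal or distinct, has
$$
\mathbb E\frac{\hat\sigma_{a'j}}{\hat\sigma_{ak}}\le\frac\nu{\nu-1}\,\frac{\sigma_{a'j}}{\sigma_{ak}} .
$$
Summing over arms bounds the expectation by $\nu/(\nu-1)$ times the risk of the add-one design. Now apply (5) with $\mathcal L$ equal to all groups. ∎
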